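\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\title{The Price of Lipschitz Mixed Strategies in Zero-Sum Linear-Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Xi and He study zero-sum linear-quadratic differential games (ZSLQDGs) with commitment delay $\bar\pi$ and state-dependent energy bounds. Their certification assumes an actuation capacity condition and optimal mixed strategies with uniformly Lipschitz moments. We show that the second assumption can fail when the first is dropped, and we determine how much regularity remains possible. For a family of games with large instability rate $a$, we compute the best payoff that the maximizer can guarantee with an $L$-Lipschitz mean drift, up to an error $\mathcal{O}(1/a)$, for all equispaced delays $\bar\pi\le a^{-2}$. The answer depends on $\ell=\min\{L\bar\pi,1\}$ through the factor $2\ell/(1+\ell^2)$, and two-point laws attain it. To this accuracy, continuous pure strategies gain nothing, whereas mixed strategies reach the game value at $L=1/\bar\pi$. In planar members of the family, every Gaussian strategy with this Lipschitz constant loses a fixed amount, including the one with the same mean and variance as the two-point strategy. Conversely, in every ZSLQDG with equispaced delays, requiring an $L$-Lipschitz mean costs the maximizer at most $\mathcal{O}(1/(L\bar\pi))$. This loss vanishes in all games as $\bar\pi\to0$ if and only if $L\bar\pi\to\infty$.
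\end{abstract}

\section{Introduction}
Optimal feedback laws in zero-sum differential games often jump across singular surfaces \cite{isaacs}. Unconstrained linear-quadratic games avoid this difficulty as long as their Riccati equation has a solution, because the optimal laws are then linear. Once energy bounds become active, the regularity of good strategies is again in question.

Xu, Xi and He \cite{xxh} consider ZSLQDGs in which each player draws a random action at every sampling instant and holds it for a commitment delay of at most $\bar\pi$. The second moment of the action is bounded by a multiple of the squared state norm. They replace each mixed strategy by its mean and covariance, solve the resulting surrogate game, and execute the solution with Gaussian laws. Their closed-form solution needs an actuation capacity condition \cite[Assumption 4]{xxh}. Their $\mathcal{O}(\bar\pi^{1/2})$ certification of the value also needs a saddle point whose moments are Lipschitz in the state, uniformly in the delay \cite[Assumption 5]{xxh}. They present this as a working hypothesis and point out that little is known about such regularity \cite[Remark 4]{xxh}.

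\subsection{Motivations}
A natural way to extend \cite{xxh} to all ZSLQDGs would be to prove the Lipschitz hypothesis, at least for near-optimal strategies. There is a reason to hope for this. A player who must choose between two opposite actions can vary their probabilities continuously while always acting at full strength. A continuous pure strategy has to pass through the weak actions in between. We ask how much regularity randomization provides in this way, and whether two moments still describe the strategies that provide it.

\subsection{Challenges}
A lower bound must cover every strategy with a Lipschitz mean. Such a strategy may change arbitrarily from one sampling instant to the next, and its laws may be heavy-tailed and discontinuous in the state. The opponent therefore cannot wait at a fixed state where the strategy is weak. It needs a moving target whose displacement is paid for by the weakness it exploits. A sharp result requires this exchange to be exact, and a strategy that attains it.

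\subsection{Contributions}
Our results concern the maximizer. Table \ref{tab:summary} summarizes the first two.
\begin{itemize}
\item \textbf{The price of a Lipschitz mean.} We construct games $\mathbf{G}_a$, in every state dimension $d\ge2$, and compute the best guarantee of an $L$-Lipschitz mean drift up to $\mathcal{O}(1/a)$, for equispaced $\bar\pi\le a^{-2}$ (Theorem \ref{thm:main}). In particular, for each $\ell<1$ there is a fixed planar game in which every strategy with $L\le\ell/\bar\pi$ loses a constant as $\bar\pi\to0$.
\item \textbf{A limit to moment matching.} In the planar games, Gaussian strategies lose a constant even for $L$ slightly above $1/\bar\pi$, although a two-point strategy with $L=1/\bar\pi$ loses only $\mathcal{O}(1/a)$ (Theorem \ref{thm:gauss}). Thus the mean and variance of a good strategy do not determine its guarantee.
\item \textbf{The necessary and sufficient scale.} In every ZSLQDG with $N$ sampling intervals, some mixed strategy with an $L$-Lipschitz mean is within $\mathcal{O}(N/L)$ of the lower value (Theorem \ref{thm:smooth}). For equispaced sampling, the loss vanishes in all games exactly when $L/N\to\infty$ (Corollary \ref{cor:iff}).
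\end{itemize}
The planar examples satisfy the standing assumptions of \cite{xxh} but violate its capacity condition. They limit extensions of its certification and do not contradict the bounds stated under that condition.

\begin{table}[t]
\centering
\caption{Guarantees in the planar game $\mathbf{G}_a$ with $B=1$ and $R=r\in(0,1)$, up to $\mathcal{O}(1/a)$. Here $\omega=1-\mathrm{e}^{-1}$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Strategies of the maximizer & Best guarantee & Reference\\
\midrule
All admissible strategies & $1+\omega(1-r)$ & Theorem \ref{thm:main}(i)\\
Mixed, $(\ell/\bar\pi)$-Lipschitz mean, $\bar\pi\le\ell\le1$ & $1+\omega\big(\frac{2\ell}{1+\ell^2}-r\big)_+$ & Theorem \ref{thm:main}(ii)\\
Pure and continuous & $1$ & Theorem \ref{thm:main}(iii)\\
Gaussian, $(1/\bar\pi)$-Lipschitz mean & at most $1+\omega(1-r)-c_G$, with $c_G>0$ & Theorem \ref{thm:gauss}\\
\bottomrule
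\end{tabular}
\end{table}

\subsection{Related Works}
One line of research studies the values of differential games in which actions are randomized along a time partition \cite{blq,fh}. The surrogate method of \cite{xxh} follows the authors' earlier work on nonlinear games \cite{xxh0}. For pure strategies, separated dynamics and convex velocity sets, Bokanowski and Warin \cite{bw} prove first-order convergence of time-discretized values. These results estimate the effect of the time step. We estimate the additional effect of a prescribed Lipschitz constant.

A second line shows that continuous pure feedback can be strictly weaker than discontinuous feedback. This goes back to Barabanova and Subbotin \cite{bs}; see also \cite{ks,brykalov}. Theorem \ref{thm:main}(iii) is an instance of their phenomenon and uses the classical fixed-point idea. Isaacs already proposed randomizing on dispersal surfaces \cite[Ch.~6]{isaacs}. The loss caused by holding an action near such a surface is analyzed in \cite{milutinovic} and studied numerically in \cite{braun}. We know of no earlier matching upper and lower bounds for the guarantee of Lipschitz mixed strategies.

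Several of our tools are classical. The two-point strategy is a relay with uniform dither, a standard way to smooth a discontinuity \cite{zs}. It works because stabilizing a noisy unstable loop takes a minimum control power, as in signal-to-noise constrained control \cite{bmf}. The opponent's response tracks an auxiliary path, in the spirit of control with a guide \cite{ks}. We construct that path with Kirszbraun's extension theorem \cite{kirszbraun} and Brouwer's fixed-point theorem.

\textbf{Organization.} Section II states the problem. Section III constructs $\mathbf{G}_a$ and computes the price of a Lipschitz mean. Section IV treats Gaussian strategies and general games. Section V draws the consequences for \cite{xxh} in a planar example, and Section VI concludes. The longer proofs are in the appendices.

\textbf{Notation.} A partition $\pi=\{t_0<\dots<t_N=T\}$ has $N$ intervals, the longest of length $\bar\pi$. Norms are Euclidean or the induced operator norms. We write $s_+=\max\{s,0\}$ and $\sat(s)=\max\{-1,\min\{s,1\}\}$. Gaussian laws may have zero variance. The constant $C$ may change from line to line.

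\section{Problem Formulation}
We first recall the model of \cite{xxh} and then define the restricted values that we study.

\subsection{Dynamics and Cost}
The state $x\in\R^d$ and the actions $u\in\R^{d_1}$, $v\in\R^{d_2}$ obey
\[
\dot x=Ax+B_1u+B_2v,\qquad x(t_0)=x_0 .
\]
Player 1 minimizes and Player 2 maximizes
\[
J=\E\Big\{\int_{t_0}^T\big(x^\top Qx+u^\top R_1u-v^\top R_2v\big)\,dt+x(T)^\top Q_Tx(T)\Big\}.
\]

\begin{assumption}[System matrices \cite{xxh}]\label{ass:sys}
We have $Q,Q_T,R_1,R_2\succ0$, with $(A,B_1)$ stabilizable and $(A,Q^{1/2})$ detectable.
\end{assumption}

\subsection{Admissible and Lipschitz Mixed Strategies}
\begin{definition}[Admissible strategies \cite{xxh}]
Fix capacities $\gamma_1,\gamma_2>0$. Strategies $\alpha=(\mu_k)_{k<N}$ and $\beta=(\nu_k)_{k<N}$ are sequences of Borel probability kernels with
\[
\int\|u\|^2\mu_k(du\mid x)\le\gamma_1^2\|x\|^2,\qquad \int\|v\|^2\nu_k(dv\mid x)\le\gamma_2^2\|x\|^2 .
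\]
Given $x(t_k)$, the actions $u_k,v_k$ are drawn independently from these laws and held on $[t_k,t_{k+1})$. A strategy is \emph{pure} if all its laws are point masses, and \emph{Gaussian} if they are all Gaussian.
\end{definition}

These bounds make all states and actions square integrable. The \emph{guarantee} of $\beta$ and the lower and upper values are
\[
S(\beta)=\inf_\alpha J(\alpha,\beta),\qquad V_-^\pi=\sup_\beta S(\beta),\qquad V_+^\pi=\inf_\alpha\sup_\beta J(\alpha,\beta).
\]
We use only the elementary inequality $V_-^\pi\le V_+^\pi$. For any pair $(\alpha,\beta)$, the two suboptimality gaps of \cite[Theorem 5]{xxh} add up to
\begin{equation}\label{eq:gaps}
\sup_{\beta'}J(\alpha,\beta')-S(\beta)\ \ge\ V_-^\pi-S(\beta).
\end{equation}

\begin{definition}[Lipschitz strategies]
The \emph{mean actions} of $\beta$ are $\Gamma_k(x)=\int v\,\nu_k(dv\mid x)$, and its \emph{mean drifts} are $B_2\Gamma_k$. Let $\mathcal{B}^\pi(L)$ be the set of admissible $\beta$ whose mean drifts are all $L$-Lipschitz on $\R^d$, and put
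\[
V^\pi(L)=\sup_{\beta\in\mathcal{B}^\pi(L)}S(\beta).
\]
\end{definition}
No regularity is required of the covariance or of the dependence on $k$.

\subsection{Problems of Interest}
\begin{itemize}
\item \textbf{Price of regularity.} How does $V^\pi(L)$ depend on $L$ and $\bar\pi$?
\item \textbf{Choice of law.} Do Gaussian laws achieve $V^\pi(L)$?
\item \textbf{General games.} How fast must $L$ grow for the loss to vanish in every game?
\end{itemize}

\section{The Price of a Lipschitz Mean}
In this section we define the games and state the main theorem. We then give a strategy for Player 2 and a response of Player 1 to every competing strategy.

\subsection{Design of the Game $\mathbf{G}_a$}
Fix $B\in\R^{n\times d_2}$ with $\|B\|\le1$, and $R\succ0$. The state is $x=(z,w)\in\R^n\times\R$, the horizon is $[0,1]$, and
\[
(\mathbf{G}_a):\ \left\{\begin{aligned}
&\dot z=az+u+Bv,\qquad \dot w=-w/2,\qquad z(0)=0,\quad w(0)=1,\\
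&J=\E\Big\{\int_0^1\big(\|x\|^2+\|u\|^2-v^\top Rv\big)\,dt+a\|z(1)\|^2+w(1)^2\Big\},\\
&\gamma_1=5a,\qquad\gamma_2=1 .
\end{aligned}\right.
\]
Assumption \ref{ass:sys} holds. The coordinate $w$ contributes exactly $1$ to $J$, so the idle strategy $v\equiv0$ guarantees $1$.

Since $z$ is unstable, a bounded push that is known in advance can be balanced by displacing $z$ by $\mathcal{O}(1/a)$, at almost no cost. Player 1 pays only for the unpredictable part of the push, and pays more when a steep mean amplifies that part. The amount is described by $\omega=1-\mathrm{e}^{-1}$ and
\[
\rho(\ell)=\begin{cases}\dfrac{2\ell}{1+\ell^2},&0\le\ell\le1,\\[1ex] 1,&\ell\ge1,\end{cases}
\qquad
\lambda(P)=\big(\lambda_{\max}(PB^\top B-R)\big)_+,\quad P\in[0,1].
\]
Both functions are nondecreasing with values in $[0,1]$. Moreover, $\rho$ is $2$-Lipschitz and $\lambda$ is $1$-Lipschitz.

\begin{theorem}[Price of a Lipschitz mean]\label{thm:main}
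There are $a_0,C>0$, depending only on $R$, such that the following hold in $\mathbf{G}_a$ for all $a\ge a_0$ and all equispaced $\pi$ with $\bar\pi\le a^{-2}$.
\begin{enumerate}
\item[(i)] $\big|V_\pm^\pi-1-\omega\lambda(1)\big|\le C/a$.
\item[(ii)] For every $L\ge1$,
\[
\big|V^\pi(L)-1-\omega\,\lambda\big(\rho(L\bar\pi)\big)\big|\le C/a .
\]
\item[(iii)] Every pure strategy $\beta$ that is continuous in the state has $S(\beta)\le1+C/a$.
\end{enumerate}
\end{theorem}

The quantity $\lambda(\rho)$ has the same form as the multiplier in the energy allocation law of \cite[Theorem 3]{xxh}. The product of the delay and the Riccati matrix is replaced here by the scalar $\rho(L\bar\pi)$.

\subsection{Rescaled Dynamics}
From now on, whenever we work in $\mathbf{G}_a$, we assume $a\ge100$ and $\delta=\bar\pi=1/N\le a^{-2}$. Put
\[
w_k=\mathrm{e}^{-k\delta/2},\qquad h=\frac{1-\mathrm{e}^{-a\delta}}{a},\qquad \theta=\mathrm{e}^{(a+1/2)\delta}.
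\]
Elementary estimates give
\begin{equation}\label{eq:elem}
\Big(1-\frac1a\Big)\delta\le h\le\delta,\qquad ah\le\frac1a,\qquad \frac1{1-ah}\le\theta\le1+2ah,\qquad \omega\le\sum_{k<N}\delta w_k^2\le\omega+\delta .
\end{equation}
Let $y_k=z(t_k)/(hw_k)$, $\hat u_k=u_k/w_k$ and $\hat v_k=v_k/w_k$. For $0\le s\le\delta$ we have
\[
z(t_k+s)=\mathrm{e}^{as}\Big(z(t_k)+\frac{1-\mathrm{e}^{-as}}{a}(u_k+Bv_k)\Big).
\]
Therefore
\begin{equation}\label{eq:scaled}
y_{k+1}=\theta(y_k+\hat u_k+B\hat v_k),\quad y_0=0,\qquad
J=1+\E\Big[\sum_{k<N}\delta w_k^2\chi_k+a\|z(1)\|^2\Big],
\end{equation}
where $\chi_k=\|\hat u_k\|^2-\hat v_k^\top R\hat v_k+(\delta w_k^2)^{-1}\int_{t_k}^{t_{k+1}}\|z\|^2dt$ satisfies
\begin{equation}\label{eq:chi}
0\le\chi_k-\|\hat u_k\|^2+\hat v_k^\top R\hat v_k\le4h^2\big(\|y_k\|^2+\|\hat u_k\|^2+\|\hat v_k\|^2\big).
\end{equation}
Put $\kappa(y)=(1+h^2\|y\|^2)^{1/2}$. Given $y_k=y$, the energy bounds become $\E\|\hat u_k\|^2\le(5a\kappa(y))^2$ and $\E\|\hat v_k\|^2\le\kappa(y)^2$.

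\subsection{A Two-Point Strategy for Player 2}
Given $L\ge1$, let $\ell=\min\{1,Lh\}$ and $P=\rho(\ell)$. If $\lambda(P)=0$, let $\beta_L^*$ be the idle strategy. Otherwise let $f$ be a unit principal eigenvector of $PB^\top B-R$, and put $b=Bf\neq0$. The strategy $\beta_L^*$ plays $v=0$ if $w=0$, and otherwise
\begin{equation}\label{eq:twopoint}
v=\sigma|w|f,\qquad \sigma\in\{-1,1\},\qquad \E\sigma=\sat\Big(\frac{\ell\,b^\top z}{h\|b\|^2|w|}\Big).
\end{equation}

\begin{lemma}[Two-point guarantee]\label{lem:lower}
We have $\beta_L^*\in\mathcal{B}^\pi(L)$ and $S(\beta_L^*)\ge1+\omega\lambda(\rho(\ell))-16/a$.
\end{lemma}
\begin{proof}
We project the state on $b$ and use a potential that is quadratic near zero and linear far away. At each step, the effort of Player 1 plus the expected increase of the potential is at least $P\|b\|^2$. The terminal cost pays for the final potential up to $16/a$. Appendix \ref{app:lower} gives the details.
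\end{proof}

\subsection{A Response of Player 1}
A \emph{unit kernel} is a Borel probability kernel $\nu(dv\mid y)$, $y\in\R^n$, with $\int\|v\|^2\nu(dv\mid y)\le1$. Its \emph{drift} $g(y)=B\int v\,\nu(dv\mid y)$ satisfies $\|g\|\le1$. The $k$th unit kernel of a strategy $\beta$ is the law of $\hat v_k/\kappa(y)$ at the state $(hw_ky,w_k)$.

If $\beta\in\mathcal{B}^\pi(L)$, then $\hat g_k(y)=B\Gamma_k(hw_ky,w_k)/w_k$ is $Lh$-Lipschitz. Also $\|\hat g_k\|\le\kappa$, $\kappa\ge1$, and $\kappa$ is $h$-Lipschitz. It follows that
\begin{equation}\label{eq:lip}
\text{the drift $\hat g_k/\kappa$ of each unit kernel of $\beta$ is $(L+1)h$-Lipschitz.}
\end{equation}

For $p\in(0,1]$, a \emph{$p$-potential} is a function $W(y)=\phi(\|y\|)$, where $\phi(0)=\phi'(0)=0$, $\phi'$ is Lipschitz, and $2p\le\phi''\le4$ almost everywhere. Such a function is convex, has a $4$-Lipschitz gradient, and satisfies $p\|y\|^2\le W(y)\le2\|y\|^2$.

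\begin{definition}[Domination]\label{def:dom}
A unit kernel $\nu$ is \emph{$(W,\eta)$-dominated} if, for every $c'\in\R^n$, there are a center $c$ with $\|c-c'\|\le3$ and a Borel map $u:\R^n\to\R^n$ such that
\begin{equation}\label{eq:dom}
\|u(y)\|^2+\int\Big[W\big(y+u(y)+Bv-c'\big)-v^\top Rv\Big]\nu(dv\mid y)\le W(y-c)+\eta\qquad\text{for all }y .
\end{equation}
\end{definition}

The freedom to move the center is what handles time-varying strategies. The next lemma is the source of the factor $\rho$ in the upper bound.

\begin{lemma}[Choice of the center]\label{lem:center}
Let $\ell>0$, $P\in[\rho(\ell),1]$ and $W(y)=P\|y\|^2$. Every unit kernel with an $\ell$-Lipschitz drift is $(W,\lambda(P))$-dominated. If $P=1$, every unit kernel is dominated, with $c=c'$ and $u(y)=c'-y$.
\end{lemma}
\begin{proof}
The last assertion follows by substitution in \eqref{eq:dom}. For the first, translate the kernel so that $c'=0$. Take two distinct points, with difference $\Delta y$ and drift difference $\Delta g$, and put $t=\|\Delta g\|/\|\Delta y\|\le\ell$. Then
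\[
\|\Delta y+\Delta g\|^2\le\Big(1+\frac{2t}{1+t^2}\Big)\big(\|\Delta y\|^2+\|\Delta g\|^2\big)\le(1+P)\big(\|\Delta y\|^2+\|\Delta g\|^2\big).
\]
So $F(y,g(y))=y+g(y)$ defines a $\sqrt{1+P}$-Lipschitz map on the graph of $g$ in $\R^{2n}$.

Kirszbraun's theorem \cite{kirszbraun} states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $F$ to $\R^{2n}$. Then
\[
\|y-F(y,0)\|\le\|g(y)\|+\|F(y,g(y))-F(y,0)\|\le1+\sqrt2<3 .
\]
By Brouwer's theorem, $y\mapsto y-F(y,0)$ has a fixed point $c$ with $\|c\|\le3$. Thus $F(c,0)=0$, and the Lipschitz bound gives
\begin{equation}\label{eq:key}
\|y+g(y)\|^2\le(1+P)\big(\|y-c\|^2+\|g(y)\|^2\big)\qquad\text{for all }y .
\end{equation}
Choose $u(y)=-\frac{P}{1+P}(y+g(y))$. The left side of \eqref{eq:dom} equals
\[
\frac{P}{1+P}\|y+g(y)\|^2-P\|g(y)\|^2+\int v^\top(PB^\top B-R)v\,\nu(dv\mid y).
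\]
By \eqref{eq:key}, this is at most $P\|y-c\|^2+\lambda(P)$.
\end{proof}

\begin{lemma}[From one step to the whole horizon]\label{lem:transfer}
Let $W$ be a $p$-potential and $\eta\in[0,1]$. There are $a_0,C$, depending only on $p$ and $\|R\|$, with the following property. If $a\ge a_0$ and all unit kernels of $\beta$ are $(W,\eta)$-dominated, then some admissible pure strategy $\alpha$ satisfies
\[
J(\alpha,\beta)\le1+\omega\eta+C/a .
\]
This strategy depends on $\beta$ only through the centers and maps supplied by Definition \ref{def:dom}.
\end{lemma}
\begin{proof}
We choose the centers backward in time. The unstable dynamics contract in that direction, so the centers stay within $\mathcal{O}(1/a)$ of $z=0$. Player 1 joins this path during an initial period of length $\mathcal{O}(1/a)$. It uses \eqref{eq:dom} near the path and a restoring control far from it. Appendix \ref{app:transfer} gives the details.
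\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:elem}, $\min\{1,Lh\}\ge\min\{1,L\delta\}-1/a$. Lemma \ref{lem:lower} therefore gives
\begin{equation}\label{eq:lower}
V_-^\pi\ge V^\pi(L)\ge S(\beta_L^*)\ge1+\omega\lambda(\rho(L\delta))-18/a .
\end{equation}

For the reverse bound, put $p=\min\{1,\lambda_{\min}(R)\}$ and $P=\max\{p,\rho((L+1)h)\}$. Then $P\|y\|^2$ is a $p$-potential. Since $\lambda(p)=0$, we have $\lambda(P)\le\lambda(\rho(L\delta))+2\delta$. By \eqref{eq:lip} and Lemmas \ref{lem:center} and \ref{lem:transfer}, every $\beta\in\mathcal{B}^\pi(L)$ satisfies $S(\beta)\le1+\omega\lambda(P)+C/a$. This proves (ii).

For $P=1$, Lemma \ref{lem:center} supplies centers and maps that do not depend on the kernel. Hence a single $\alpha$ works against every $\beta$, and $V_+^\pi\le1+\omega\lambda(1)+C/a$. Together with \eqref{eq:lower} for $L=1/\delta$, this proves (i). Part (iii) is proved in Appendix \ref{app:pure}.
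\end{proof}

\begin{remark}[Discontinuous pure strategies]\label{rem:relay}
Suppose that $\lambda(1)>0$. Take $P=1$ and replace $\sigma$ in \eqref{eq:twopoint} by the sign of $b^\top z$, with value $1$ at zero. This pure strategy also guarantees $1+\omega\lambda(1)-16/a$ (Appendix \ref{app:lower}). Randomization is thus needed in $\mathbf{G}_a$ to combine a good guarantee with continuity.
\end{remark}

\section{Gaussian Execution and General Games}
We next show that Gaussian laws cannot replace the two-point laws. We then show that no game needs Lipschitz constants on a larger scale than $1/\bar\pi$, up to an arbitrarily slowly growing factor.

\subsection{Gaussian Strategies}
\begin{theorem}[Gaussian loss]\label{thm:gauss}
Let $n=d_2=1$, $B=1$ and $R=r\in(0,1)$. There are $\ell_G>1$, $c_G>0$ and $a_0$, depending only on $r$, such that the following holds in $\mathbf{G}_a$ for $a\ge a_0$ and equispaced $\bar\pi\le a^{-2}$. Every Gaussian strategy $\beta\in\mathcal{B}^\pi(\ell_G/\bar\pi)$ satisfies
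\[
S(\beta)\le V_-^\pi-c_G .
\]
\end{theorem}
\begin{proof}
We use a potential that is slightly steeper than $y^2$ on an interval shorter than $[-1,1]$ and less curved outside it. The tails of a Gaussian law reach the less curved part. To avoid a loss, Player 2 would have to play opposite extreme actions at the two endpoints, which the Lipschitz bound prevents. Moving the center turns this into a loss at every state, and Lemma \ref{lem:transfer} applies. Appendix \ref{app:gauss} gives the details.
\end{proof}

The variance in Theorem \ref{thm:gauss} may be any admissible Borel function of time and state. Our constants $\ell_G-1$ and $c_G$ are very small, and we have not tried to optimize them.

\subsection{Lipschitz Strategies in Every Game}
\begin{theorem}[Smoothing by randomization]\label{thm:smooth}
For every game of Section II there is a constant $C$, independent of $\pi$ and $x_0$, with the following property. For every partition with $N$ intervals and every $L\ge C$, some admissible $\beta$ has $L$-Lipschitz mean actions and satisfies
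\[
S(\beta)\ge V_-^\pi-C\|x_0\|^2N/L .
\]
\end{theorem}
\begin{proof}
We choose nearly optimal one-step laws on a net of the unit sphere of mesh $\mathcal{O}(1/L)$, and mix them with a partition of unity. Each step loses $\mathcal{O}(1/L)$. Appendix \ref{app:smooth} gives the details.
\end{proof}

For equispaced partitions, $L=\bar\pi^{-3/2}$ gives a loss of $\mathcal{O}(\bar\pi^{1/2})$, with no capacity condition.

\begin{corollary}[Necessary and sufficient growth]\label{cor:iff}
Let $\pi_N$ be the equispaced partition with $N$ intervals, and let $L_N>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $L_N/N\to\infty$.
\item[(b)] In every game satisfying Assumption \ref{ass:sys}, there are admissible strategies $\beta_N$ with $L_N$-Lipschitz mean actions such that $V_-^{\pi_N}-S(\beta_N)\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:smooth} shows that (a) implies (b). If (a) fails, then $L_N\le MN$ for some $M\ge1$ and infinitely many $N$. Take $\mathbf{G}_a$ with $n=d_2=1$, $B=1/(4M)$ and $R=B^2/2$. For these $N$, any such $\beta_N$ lies in $\mathcal{B}^{\pi_N}(N/4)$. Since $\rho(1/4)=8/17<1/2$, Theorem \ref{thm:main} gives
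\[
V_-^{\pi_N}-S(\beta_N)\ge\omega B^2/2-2C/a
\]
whenever also $N\ge a^2$. For a large fixed $a$ the right side is positive, so (b) fails.
\end{proof}

\section{A Planar Example}
Take $n=d_2=1$, $B=1$ and $R=1/2$, with $a$ large and equispaced $\bar\pi\le a^{-2}$. Theorem \ref{thm:main} gives the following guarantees, up to $\mathcal{O}(1/a)$ and rounding.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$L\bar\pi$ & $\le2-\sqrt3$ & $1/3$ & $1/2$ & $3/4$ & $\ge1$\\
\midrule
$V^\pi(L)$ & $1$ & $1.063$ & $1.190$ & $1.291$ & $1.316$\\
\bottomrule
\end{tabular}
\end{center}
At the terminal time, the Riccati gain of Player 2 in \cite{xxh} has norm $2a>\gamma_2$. The capacity condition therefore fails, and \cite[Algorithm 1]{xxh} would use its numerical route. We do not analyze the output of that route. The conclusions below hold however the strategies are computed.

\subsection{The Lipschitz Hypothesis}
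Fix $\ell\in(0,1)$. Since $\lambda(\rho(\ell))<\lambda(1)$, we can fix $a$ so large that $V_-^\pi-V^\pi(\ell/\bar\pi)\ge c$ for some $c>0$ and all equispaced $\bar\pi\le a^{-2}$.

A saddle-point strategy has $S(\beta)=V_-^\pi$, so its mean cannot be $(\ell/\bar\pi)$-Lipschitz. Thus \cite[Assumption 5]{xxh} fails for every Lipschitz constant independent of the delay. Passing to near-optimal strategies does not help. By \eqref{eq:gaps}, every pair $(\alpha,\beta)$ with $\beta\in\mathcal{B}^\pi(\ell/\bar\pi)$ has a suboptimality gap of at least $c/2$.

\subsection{Moment Matching}
Let $\beta^*$ be the two-point strategy with $L=1/\bar\pi$. Let $\beta^G$ be the Gaussian strategy with the same mean and variance at every time and state. Both are admissible. By \eqref{eq:lower} and Theorems \ref{thm:main} and \ref{thm:gauss},
\[
S(\beta^*)\ge V_+^\pi-C/a,\qquad S(\beta^G)\le V_-^\pi-c_G .
\]
Hence, for a large fixed $a$ and every equispaced $\bar\pi\le a^{-2}$, some $\alpha$ satisfies $J(\alpha,\beta^*)-J(\alpha,\beta^G)\ge c_G/2$.

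Any surrogate cost that depends on Player 2 only through these two moments gives the two pairs the same number. It therefore errs by at least $c_G/4$ on one of them. In particular, the weak approximation of \cite[Theorem 2]{xxh} cannot hold uniformly over admissible pairs at any positive order.

\section{Conclusions}
In the games $\mathbf{G}_a$, the guarantee of a mixed strategy with a Lipschitz mean drift is governed by $\rho(L\bar\pi)$, up to $\mathcal{O}(1/a)$. Over all ZSLQDGs with equispaced sampling, the maximizer's loss vanishes exactly when $L\bar\pi\to\infty$. A general certification must therefore allow Lipschitz constants of at least the order of $1/\bar\pi$, and at that order two moments no longer determine the payoff.

Our error term $C/a$ does not vanish with the delay. We leave open whether each fixed game has a finite $\ell$ for which $V_-^\pi-V^\pi(\ell/\bar\pi)\to0$. We also leave open the exact counterpart of $\rho$ for Gaussian strategies.

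\appendices

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
The case $\lambda(P)=0$ is immediate, so assume $\lambda(P)=P\|b\|^2-f^\top Rf>0$.

\textbf{Step 1: Admissibility and regularity.} The strategy is admissible because $\|v\|=|w|\le\|x\|$. Its mean drift in the $z$ coordinates is $b$ times the median of the three numbers $-|w|$, $|w|$ and $\ell b^\top z/(h\|b\|^2)$. Its Lipschitz constant is therefore at most $\max\{\|b\|,\ell/h\}\le L$.

\textbf{Step 2: One-step inequality.} Put $q_0=2/(1+\ell)$ and
\[
H(s)=\max_{|q|\le q_0}\big(2qs-q^2/P\big).
\]
The function $H$ is even and convex, and $0\le H(s)\le\min\{Ps^2,4|s|\}$. We claim that if $\sigma\in\{-1,1\}$ has mean $\sat(\ell s)$, then
\begin{equation}\label{eq:sub}
m^2+\E H(s+m+\sigma)\ge H(s)+P\qquad\text{for all }m\in\R .
\end{equation}

First let $|s|\le1/\ell$. Put $j=2\ell s/(1+\ell)$ and $\zeta=s-j+\sigma=\frac{1-\ell}{1+\ell}s+\sigma$. Then
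\[
|P\zeta|\le P\Big(\frac{1-\ell}{\ell(1+\ell)}+1\Big)=q_0,\qquad P\,\E\zeta=P\,\frac{1+\ell^2}{1+\ell}\,s=j .
\]
Since $j^2(1+P)/P=2\ell s^2=P(1+\ell^2)s^2$, we also have
\[
P\,\E\zeta^2=j^2/P+P(1-\ell^2s^2)=Ps^2-j^2+P .
\]
Taking $q=P\zeta$ in the definition of $H(\zeta+m+j)$ gives
\[
m^2+\E H(s+m+\sigma)\ge m^2+P\,\E\zeta^2+2j(m+j)=(m+j)^2+Ps^2+P\ge H(s)+P .
\]

Next let $s>1/\ell$. Then $\sigma=1$ and $Ps>2/(1+\ell^2)\ge q_0$, so the maximum defining $H(s)$ is attained at $q_0$. Hence
\[
m^2+H(s+m+1)-H(s)\ge m^2+2q_0(m+1)\ge2q_0-q_0^2=\frac{4\ell}{(1+\ell)^2}\ge P .
\]
The case $s<-1/\ell$ is symmetric. This proves \eqref{eq:sub}.

\textbf{Step 3: Summation.} Fix any $\alpha$, and put $s_k=b^\top y_k/\|b\|^2$ and $m_k=b^\top\hat u_k/\|b\|^2$. Then $s_{k+1}=\theta(s_k+m_k+\sigma_k)$. Given the state, $\sigma_k$ is independent of $m_k$ and has mean $\sat(\ell s_k)$.

Convexity and $H(0)=0$ give $H(\theta s)\ge\theta H(s)$, and we have $\theta w_{k+1}^2\ge w_k^2$. So \eqref{eq:sub} yields
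\[
\E\big[w_k^2m_k^2+w_{k+1}^2H(s_{k+1})\big]\ge w_k^2\big(\E H(s_k)+P\big).
\]
Sum over $k$, and use $s_0=0$, $\|\hat u_k\|^2\ge\|b\|^2m_k^2$, \eqref{eq:scaled} and \eqref{eq:chi}. This gives
\[
J\ge1+\lambda(P)\sum_{k<N}\delta w_k^2+\E\big[a\|z(1)\|^2-\delta\|b\|^2w_N^2H(s_N)\big].
\]
Finally,
\[
\delta\|b\|^2w_N^2H(s_N)\le4(\delta/h)\|z(1)\|\le8\|z(1)\|\le a\|z(1)\|^2+16/a ,
\]
and the lemma follows from \eqref{eq:elem}. \qed

For Remark \ref{rem:relay}, take $H(s)=2|s|$ and $P=1$. If $s\ge0$, then $m^2+2|s+m+1|\ge2s+1$, and the case $s<0$ is symmetric. So \eqref{eq:sub} holds for the pure strategy, and Step 3 applies unchanged.

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
\textbf{Step 1: The path of centers.} Let $k_0=\lceil1/(a\delta)\rceil$, so that $k_0\le N$ and $k_0\delta\le2/a$. Put $c_N=0$, and write $c_k'=c_{k+1}/\theta$ for all $k<N$.

For $k=N-1,\dots,k_0$, apply Definition \ref{def:dom} to the $k$th unit kernel with $c'=c_k'$. Call the resulting center $c_k$ and the map $u_k^\circ$. By \eqref{eq:elem}, $\|c_k\|\le(1-ah)\|c_{k+1}\|+3$, so $\|c_k\|\le3/(ah)$.

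For $k<k_0$, put $c_k=(k/k_0)c_{k_0}$ and $u_k^\circ=0$. For these $k$, we have $\|c_k-c_k'\|\le(a\delta+2ah)\|c_{k_0}\|\le10$. Altogether,
\begin{equation}\label{eq:centers}
c_0=c_N=0,\qquad h\|c_k\|\le3/a,\qquad\|c_k-c_k'\|\le10\quad(k<N).
\end{equation}
The tracking error $\xi_k=y_k-c_k$ satisfies
\[
\xi_0=0,\qquad\xi_{k+1}=\theta\big(y_k+\hat u_k+B\hat v_k-c_k'\big).
\]

\textbf{Step 2: The strategy.} Let $Y\ge26$ be a constant depending only on $p$, to be fixed in Step 3. Write $s=\|\xi_k\|$ and $\kappa=\kappa(y_k)$. Player 1 uses
\[
\hat u_k=\begin{cases}u_k^\circ(y_k),&s\le Y,\\ -(13+4ahs)\,\xi_k/s,&s>Y.\end{cases}
\]
At states with $w\ne w_k$, which are never reached, it plays $0$.

If $s\le Y$, then \eqref{eq:dom} gives $\|\hat u_k\|^2\le2Y^2+1+\|R\|$, which is at most $(5a)^2$ for large $a$. If $s>Y$, then $hs\le\kappa+3/a$, so $\|\hat u_k\|\le25+4a\kappa\le5a\kappa$. The strategy is therefore admissible.

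In Steps 3 and 4, expectations are conditional on $y_k$.

\textbf{Step 3: Far from the center.} Let $s>Y$. Since $s\ge26$ and $4ah\le1/2$, we have $\|\xi_k+\hat u_k\|=s-13-4ahs$. Also $\|B\,\E\hat v_k\|\le\kappa\le1+h\|y_k\|\le2+ahs$. By \eqref{eq:centers} and \eqref{eq:elem},
\[
t:=\|\E\xi_{k+1}\|\le\theta\big((1-3ah)s-1\big)\le(1-ah)s-1 .
\]
The lower bound on $\phi''$ gives
\[
\phi(s)-\phi(t)\ge p(s^2-t^2)\ge ps(1+ahs).
\]
Since $\nabla W$ is $4$-Lipschitz, $\E W(\xi_{k+1})\le\phi(t)+2\theta^2\kappa^2$.

Each of $\|\hat u_k\|$, $\kappa$ and $h\|y_k\|$ is at most $13(1+ahs)$. By \eqref{eq:chi}, there is an absolute constant $C_1$ with
\[
\E\chi_k+2\theta^2\kappa^2\le C_1(1+a^2h^2s^2).
\]
Take $Y=\max\{26,C_1/p\}$ and $a_0\ge C_1/p$. Then $C_1\le ps$ and $C_1ah\le p$, so
\begin{equation}\label{eq:outer}
\E\big[\chi_k+W(\xi_{k+1})\big]\le W(\xi_k).
\end{equation}

\textbf{Step 4: Near the center.} Let $s\le Y$. Then $\|\hat u_k\|$ and $\|y_k-c_k'\|$ are at most $C$, while $h\|y_k\|$, $\kappa-1$ and $\theta-1$ are at most $C/a$. Put $\bar v=\hat v_k/\kappa$ and $\bar\xi=y_k+\hat u_k+B\bar v-c_k'$. We have
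\[
\xi_{k+1}-\bar\xi=(\theta-1)\bar\xi+\theta(\kappa-1)B\bar v,
\]
so $\E\|\bar\xi\|^2\le C$ and $\E\|\xi_{k+1}-\bar\xi\|^2\le C/a^2$. Because $\|\nabla W(y)\|\le4\|y\|$, the Cauchy--Schwarz inequality gives $\E W(\xi_{k+1})\le\E W(\bar\xi)+C/a$. Using \eqref{eq:chi} and $\kappa\ge1$, we obtain
\begin{equation}\label{eq:inner}
\E\big[\chi_k+W(\xi_{k+1})\big]\le\|\hat u_k\|^2+\E\big[W(\bar\xi)-\bar v^\top R\bar v\big]+C/a .
\end{equation}
For $k\ge k_0$, the right side is at most $W(\xi_k)+\eta+C/a$, by \eqref{eq:dom}. For $k<k_0$, it is at most $C$.

\textbf{Step 5: Summation.} Multiply \eqref{eq:outer} and \eqref{eq:inner} by $\delta w_k^2$, take full expectations, and sum. The weights decrease, $W\ge0$ and $W(\xi_0)=0$. Hence
\[
\E\Big[\sum_{k<N}\delta w_k^2\chi_k+\delta w_N^2W(\xi_N)\Big]\le(\omega+\delta)(\eta+C/a)+Ck_0\delta\le\omega\eta+C/a .
\]
For $a\ge1/p$ we have $ah\le p$. Since $c_N=0$, this gives
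\[
a\|z(1)\|^2=ah^2w_N^2\|\xi_N\|^2\le\delta w_N^2W(\xi_N).
\]
The lemma follows from \eqref{eq:scaled}. \qed

\section{Proof of Theorem \ref{thm:main}(iii)}\label{app:pure}
For a continuous pure strategy, $B\hat v_k=\hat g_k(y_k)$ with $\hat g_k$ continuous. On the ball $D=\{\|y\|\le2/(ah)\}$ we have $\|\hat g_k\|\le\kappa\le2$.

Put $c_N=0$. If $c_{k+1}\in D$, then $y\mapsto c_{k+1}/\theta-\hat g_k(y)$ maps $D$ into itself, by \eqref{eq:elem}. For $k=N-1,\dots,k_0$, let $c_k$ be a fixed point of this map, which exists by Brouwer's theorem. For $k<k_0$, put $c_k=(k/k_0)c_{k_0}$. Then \eqref{eq:centers} holds as before.

The open-loop controls $\hat u_k=c_{k+1}/\theta-c_k-\hat g_k(c_k)$ produce $y_k=c_k$ for all $k$. They vanish for $k\ge k_0$ and have norm at most $12$ for $k<k_0$, so they are admissible. By \eqref{eq:chi}, $\chi_k\le C/a$ for $k\ge k_0$ and $\chi_k\le C$ for $k<k_0$. Since $z(1)=0$ and $k_0\delta\le2/a$, we get $J\le1+C/a$. \qed

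\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
Let $\zeta$ be a standard normal variable, and put
\[
\tau_0=\E(\zeta-3)_+^2\in(0,1),\quad\epsilon=\frac{(1-r)\tau_0}{24},\quad P=1+2\epsilon,\quad j=\frac{\epsilon}{2P},\quad\tau=\frac{\epsilon j^2}{6}.
\]
The function
\[
W(y)=Py^2-\tfrac16\big(|y|-1/P\big)_+^2
\]
is a $\frac12$-potential. We show that every Gaussian unit kernel with a $(1+\epsilon)$-Lipschitz drift is $(W,1-r-\tau)$-dominated. By translation we may take $c'=0$.

\textbf{Step 1: A one-step estimate.} Fix $y$ and write $v=g+s\zeta$, where $g=g(y)$ and $s\ge0$. Choose $u=-\frac{P}{1+P}(y+g)$, and put
\[
m=\frac{y+g}{1+P},\qquad q=1-g^2-s^2\ge0,\qquad D=|Py-g|,\qquad\Theta=\E\big(|m+s\zeta|-1/P\big)_+^2 .
\]
Then $y+u+v=m+s\zeta$. Let $I(y)$ be the left side of \eqref{eq:dom}. The identity $\frac{P}{1+P}(y+g)^2=Py^2+g^2-\frac{D^2}{1+P}$ gives
\[
I(y)=Py^2-\frac{D^2}{1+P}+2\epsilon s^2+(1-r)(1-q)-\frac\Theta6 .
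\]
Since $|g|\le1$, we have $(|y|-1/P)_+\le D$, and so $Py^2\le W(y)+D^2/6$. Also $1+P\le3$. With $Z=D^2+\Theta+q$, it follows that
\begin{equation}\label{eq:g1}
I(y)\le W(y)+1-r+2\epsilon s^2-\frac{1-r}{6}Z .
\end{equation}

\textbf{Step 2: The Gaussian tail.} We claim that $Z\ge\tau_0s^2$. This is clear if $D\ge s$ or $q\ge s^2$. Otherwise, the identity $Pm=g+(Py-g)/(1+P)$ and the bound $s\le1$ give
\[
1-P|m|\le1-|g|+D\le s^2+q+D\le3s .
\]
Thus $1/P-|m|\le3s$. By the symmetry of $\zeta$, we get $\Theta\ge s^2\E(\zeta-3)_+^2$, which proves the claim.

Put $\Xi=D^2+1-g^2=D^2+q+s^2$. The claim gives $\Xi\le2Z/\tau_0$ and $2\epsilon s^2\le2\epsilon Z/\tau_0$. Since $(1-r)/6=4\epsilon/\tau_0$, inequality \eqref{eq:g1} implies
\begin{equation}\label{eq:g2}
I(y)\le W(y)+1-r-\epsilon\,\Xi .
\end{equation}

\textbf{Step 3: Moving the center.} Let $t=Py$ and $G(t)=g(t/P)$, so that $\Xi=t^2-2tG(t)+1$. The function $G$ has Lipschitz constant at most $(1+\epsilon)/P=1-2j$. Hence $G(1)\le1-2j$ or $G(-1)\ge-(1-2j)$. Reflecting $(y,v)$ if necessary, we assume the former. We claim that
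\begin{equation}\label{eq:g3}
\tau\big(1+W'(y)\big)\le\epsilon\,\Xi\qquad\text{for all }y .
\end{equation}
There are three cases.
\begin{itemize}
\item If $t\le-1/2$, then $W'(y)\le-1$ and $\Xi\ge0$.
\item If $-1/2\le t\le0$, then $W'(y)\le0$ and $\Xi\ge(1-|t|)^2\ge1/4\ge j^2$.
\item If $t\ge0$, then $\Xi=(t-1)^2+2t(1-G(t))$. When $|t-1|\le j$, we have $2t\ge1$ and $1-G(t)\ge j$. So $\Xi\ge\max\{j^2,(t-1)^2\}$ for all $t\ge0$, and in particular $\Xi\ge j|t-1|$. It follows that $1+t\le2+|t-1|\le3\Xi/j^2$. Since $W'(y)\le2t$, we get $1+W'(y)\le6\Xi/j^2$.
\end{itemize}
This proves \eqref{eq:g3}. By convexity, $W(y)\le W(y-\tau)+\tau W'(y)$. Together with \eqref{eq:g2} and \eqref{eq:g3}, this gives
\[
I(y)\le W(y-\tau)+1-r-\tau ,
\]
which is \eqref{eq:dom} with $c=\tau$.

\textbf{Step 4: Conclusion.} Let $\ell_G=1+\epsilon/2$, and take $a$ so large that $\delta\le\epsilon/2$. The unit kernels of a Gaussian $\beta\in\mathcal{B}^\pi(\ell_G/\delta)$ are Gaussian, and their drifts are $(1+\epsilon)$-Lipschitz by \eqref{eq:lip}. Lemma \ref{lem:transfer} and Theorem \ref{thm:main}(i) give
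\[
S(\beta)\le1+\omega(1-r-\tau)+C/a\le V_-^\pi-\omega\tau+2C/a .
\]
For large $a$, the theorem holds with $c_G=\omega\tau/2$. \qed

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Here constants depend only on the matrices, the capacities and $T-t_0$. Let $\delta_k=t_{k+1}-t_k$, and let $\mathcal{P}_i$ be the set of laws on $\R^{d_i}$ with second moment at most $\gamma_i^2$. Admissible actions at $x$ have the form $u=\|x\|\bar u$ and $v=\|x\|\bar v$, with $\bar u\sim\mu\in\mathcal{P}_1$ and $\bar v\sim\nu\in\mathcal{P}_2$.

\textbf{Step 1: Regularity of the recursion.} Starting from $x$ at time $t_k$, the state at time $t_k+s$ is
\[
X(s;x)=\mathrm{e}^{As}x+\|x\|\int_0^s\mathrm{e}^{At}dt\,(B_1\bar u+B_2\bar v).
\]
For $s\le\delta_k$, this map of $x$ vanishes at $0$ and has Lipschitz constant at most $M=1+C\delta_k(1+\|\bar u\|+\|\bar v\|)$. We have $\E M^2\le1+C\delta_k$. In particular, $\E\|x(t_k)\|^2\le C\|x_0\|^2$ under all admissible strategies.

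Put $U_N(x)=x^\top Q_Tx$. Let $F_k(x,\mu,\nu)$ be the expected running cost on $[t_k,t_{k+1}]$ plus $\E U_{k+1}(X(\delta_k;x))$, and define
\[
U_k(x)=\sup_{\nu\in\mathcal{P}_2}\inf_{\mu\in\mathcal{P}_1}F_k(x,\mu,\nu).
\]
These functions are positively homogeneous of degree two in $x$. Let $[U]$ be the least constant such that $|U(x)-U(x')|\le[U](\|x\|+\|x'\|)\|x-x'\|$ for all $x,x'$. The bounds on $M$ give
\[
[F_k(\cdot,\mu,\nu)]\le(1+C\delta_k)[U_{k+1}]+C\delta_k ,
\]
uniformly in $\mu$ and $\nu$. The same bound then holds for $[U_k]$. By induction,
\begin{equation}\label{eq:semi}
[U_k]\le C,\qquad[F_k(\cdot,\mu,\nu)]\le C .
\end{equation}

\textbf{Step 2: Comparison with the lower value.} Fix a countable subset of $\mathcal{P}_1$ that is dense in the quadratic Wasserstein distance. The map $F_k(x,\cdot,\nu)$ is continuous in this distance, because it integrates a continuous function of at most quadratic growth.

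Let $\beta$ have normalized laws $\bar\nu_k(x)$, and let $\epsilon>0$. At each $x\ne0$, let Player 1 use the first $\mu$ in the countable set that satisfies $F_k(x,\mu,\bar\nu_k(x))\le U_k(x)+\epsilon$. This defines a Borel strategy, and summation gives $J\le U_0(x_0)+N\epsilon$. Hence $V_-^\pi\le U_0(x_0)$.

\textbf{Step 3: Mixing over a net.} For $\epsilon\in(0,1]$, let $\{x_i\}$ be a maximal $\epsilon$-separated subset of the unit sphere. For a unit vector $\xi$, put
\[
\varphi_i(\xi)=\big(2-\|\xi-x_i\|/\epsilon\big)_+,\qquad\psi_i=\varphi_i\Big/\sum_l\varphi_l .
\]
The denominator is at least $1$. By a volume comparison, at most $5^d$ of its terms are nonzero at any point. Therefore
\begin{equation}\label{eq:pou}
\sum_i|\psi_i(\xi)-\psi_i(\xi')|\le C\|\xi-\xi'\|/\epsilon .
\end{equation}
Choose $\nu_{k,i}\in\mathcal{P}_2$ with $\inf_\mu F_k(x_i,\mu,\nu_{k,i})\ge U_k(x_i)-\epsilon$. Let $\beta$ play $0$ at the origin and use the normalized law $\bar\nu_k(x)=\sum_i\psi_i(x/\|x\|)\nu_{k,i}$ elsewhere. This strategy is admissible.

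The function $F_k$ is affine in $\nu$, and $\psi_i(\xi)>0$ only if $\|\xi-x_i\|<2\epsilon$. By \eqref{eq:semi} and homogeneity,
\[
F_k(x,\mu,\bar\nu_k(x))\ge U_k(x)-C\epsilon\|x\|^2\qquad\text{for all }\mu\in\mathcal{P}_1 .
\]
Summing over $k$ and using Step 2 gives $S(\beta)\ge V_-^\pi-CN\epsilon\|x_0\|^2$.

The mean action is $\|x\|G_k(x/\|x\|)$, where $G_k=\sum_i\psi_i\int v\,\nu_{k,i}(dv)$. The map $G_k$ is bounded by $\gamma_2$, and it is $(C/\epsilon)$-Lipschitz on the sphere by \eqref{eq:pou}. So the mean action is $(C_2/\epsilon)$-Lipschitz on $\R^d$ for some constant $C_2$. For $L\ge C_2$, take $\epsilon=C_2/L$. \qed

\end{document}
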